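# An efficient M-estimator for high-dimensional regression without log-concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression with Gaussian predictors when $p/n\to\kappa\in(0,1)$. The errors are i.i.d. with a bounded, positive density whose tails satisfy a mild lower bound. They may be multimodal or have no moments. For all but countably many $\kappa$, we prove that the global minimizer of one explicit, generally nonconvex, objective function is asymptotically minimax among all estimators. The objective is given by the formula that Bean, Bickel, El Karoui, and Yu derived for log-concave errors, with its scale chosen by minimizing an entropy. If the errors have a logarithmic moment, the same accuracy can be reached without knowing their density. We make no claim about computational cost.

robust regression | nonconvex objective | efficiency | adaptive estimation

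When the number of predictors $p$ is fixed, maximum likelihood answers the question of how to fit a regression (1). Under regularity conditions, the global maximizer of the likelihood is consistent, concave or not (2). No regular estimator improves on it (3), and its accuracy can be matched when the error density is unknown (4).

When $p$ is proportional to the sample size $n$, maximum likelihood is in general inefficient (5, 6). Bean, Bickel, El Karoui, and Yu (6) found a replacement: for log-concave errors, they identified the best convex objective. This leaves out the heavy-tailed and contaminated errors that motivate robust regression. For such errors their formula gives a nonconvex function, and the theory of convex M-estimation does not locate its minimizer. An estimator with $p$ free parameters can fit $p$ observations exactly, so a distant minimum might well be deeper than the intended one.

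We show that this does not happen when the scale in the formula is chosen correctly. The global minimizer is then optimal among all estimators, it satisfies an analogue of Hájek's decomposition, and it can be matched adaptively. The main step is a substitute for the fact that a likelihood integrates to one, on which Wald's argument rests.

*Background and Main Results* states the theorems. *Computing the Optimal Objective* discusses three kinds of errors. The proofs are in *Derivations*, and the published results they use are stated in the appendix.

## Background and Main Results

We observe $n$ independent pairs with
$$Y_i=X_i^\top\beta_0+\epsilon_i,\qquad X_i\sim\mathcal N(0,\Sigma).$$
Here $\Sigma$ is positive definite, $\epsilon_i$ has density $f$ and is independent of $X_i$, and $p/n\to\kappa\in(0,1)$. We measure error by $\|b\|_\Sigma^2=b^\top\Sigma b$. An estimator is *equivariant* if replacing $Y$ by $Y+Xb$ adds $b$ to it.

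For a density $g$, let $g_s$ be its convolution with $\mathcal N(0,s^2)$, and let $I_g(s)$ be the Fisher information of $g_s$. Define
$$\rho_{g,s}(x)=\sup_z\Big\{-\log g_s(z)-\frac{(z-x)^2}{2s^2}\Big\}.\tag{1}$$
With $p_2(x)=x^2/2$ and $*$ denoting convex conjugation, $s^2\rho_{g,s}=(p_2+s^2\log g_s)^*-p_2$. This is the formula of ref. 6.

**Earlier High-Dimensional Results.** The limiting error of a convex M-estimator solves a system of two equations, found in ref. 5 and proved under various conditions in refs. 7–9. For log-concave $f$, ref. 6 shows that the smallest error this system allows is the smallest root of
$$r^2I_f(r)=\kappa,\tag{2}$$
and that $\rho_{f,r}$ attains it. Advani and Ganguli (10) connected this objective to Bayes estimation in the log-concave case.

Barbier et al. (11) proved formulas for the mutual information and Bayes error of generalized linear models, under moment conditions. The value of our lower bound comes from their formula, which we use. Ref. 12 compares convex losses with the Bayes error under heavy tails.

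For nonconvex objectives, the closest work is by Vilucchio et al. (13). They match Gordon's lower bound with a message passing construction, under a stability condition that must be checked for each loss and error law. A related question concerns the Thouless–Anderson–Palmer free energy. Its global minimizer gives the Bayes estimate in $\mathbb Z_2$ synchronization at high signal strength (14). In Bayesian linear models, it has a local minimizer that does so (15).

Our contribution is to identify the global minimizer without convexity, a strong-signal assumption, or a stability hypothesis.

**Assumptions and Limitations.** We use a domination condition of Wald's type.

**Assumption A.** *The density $f$ is bounded, and for some $K<\infty$ the function $\Gamma(x)=\sup_w\{-\log f(x+w)-Kw^2\}$ satisfies $\mathbf E\,\Gamma(\epsilon)<\infty$.*

This holds if $f$ has finite entropy and $\log f$ is Lipschitz, as for Cauchy, Student, logistic, and double-exponential errors. It also holds for bounded $f$ with finite variance and $f(x)\ge ce^{-Cx^2}$, and hence for all finite normal mixtures. It excludes errors of bounded support.

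We treat only Gaussian predictors. Our results concern the exact minimizer, which may be hard to compute. Limits of first-order algorithms are studied in ref. 16.

**Main Results.** Let $h(\cdot)$ denote differential entropy. Put $h_r=h(\epsilon+rZ)$, where $Z$ is an independent standard normal, and
$$\Phi_\kappa(r)=h_r-\kappa\log r.\tag{3}$$

Under Assumption A, $h(\epsilon)$ is finite, and the discrete entropy of $\lfloor\epsilon\rfloor$ is at most $\mathbf E\Gamma(\epsilon)+K$. Hence $h_r$ is finite. Since $h_r\ge\max\{h(\epsilon),\log r\}$, the function $\Phi_\kappa$ tends to infinity at $0$ and at $\infty$. By Fact 2 of the appendix, $r\Phi_\kappa'(r)=r^2I_f(r)-\kappa$, so its minimizers solve Eq. 2.

The minimizer is unique for all but countably many $\kappa$. Indeed, $\kappa\mapsto\min\Phi_\kappa$ is concave, and wherever it is differentiable its derivative is $-\log r$ for every minimizer $r$.

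**Theorem 1.** *In the model above, suppose that Assumption A holds and that $\Phi_\kappa$ has a unique minimizer $r_*$. Then*
$$\hat\beta=\operatorname*{argmin}_{b\in\mathbb R^p}\sum_{i=1}^n\rho_{f,r_*}(Y_i-X_i^\top b)$$
*is almost surely unique for $n>p$, and the following hold.*

*(i) $\|\hat\beta-\beta_0\|_\Sigma\to r_*$ in probability. For any deterministic $v\neq0$,*
$$\frac{\sqrt p\,v^\top(\hat\beta-\beta_0)}{\sqrt{v^\top\Sigma^{-1}v}}\Rightarrow\mathcal N(0,r_*^2).$$

*(ii) For every sequence of estimators $\tilde\beta$, which may depend on $f$ and $\Sigma$, and every $\delta>0$,*
$$\sup_{\beta_0}\mathbf P\big(\|\tilde\beta-\beta_0\|_\Sigma>r_*-\delta\big)\to1.$$

*(iii) If $\tilde\beta$ is equivariant and $\|\tilde\beta-\beta_0\|_\Sigma=O_P(1)$, then*
$$\|\tilde\beta-\beta_0\|_\Sigma^2=r_*^2+\|\tilde\beta-\hat\beta\|_\Sigma^2+o_P(1).$$

By (iii), every equivariant estimator with limiting error $r_*$ agrees asymptotically with $\hat\beta$.

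**Theorem 2.** *There is an equivariant estimator $\check\beta$, constructed without knowledge of $f$ or $\Sigma$, with the following property. If the assumptions of Theorem 1 hold and $\mathbf E\log(1+|\epsilon|)<\infty$, then $\|\check\beta-\hat\beta\|_\Sigma\to0$ in probability.*

The estimator $\check\beta$ is an M-estimator whose objective is chosen from a fixed countable list, using a small validation sample.

## Computing the Optimal Objective

Finding the objective is a one-dimensional problem. First minimize Eq. 3. Then, with $\psi=-(\log f_{r_*})'$, the graph of $\rho_{f,r_*}$ is the curve
$$z\mapsto\Big(z-r_*^2\psi(z),\ -\log f_{r_*}(z)-\tfrac12r_*^2\psi(z)^2\Big).$$

**The Case of Log-Concave Errors.** For every $r$, the score $\psi=-(\log f_r)'$ satisfies $0\le r^2\psi'<1$. Fact 2 then shows that $r^2I_f(r)$ is strictly increasing. So Eq. 2 has one root, and $\hat\beta$ is the estimator of ref. 6.

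**The Case of Heavy-Tailed Errors.** For Cauchy or Student errors, $f_r$ is never log-concave. If a convex objective solved the system of ref. 5 with error $r_*$, equality would hold in the Cauchy–Schwarz step of ref. 6. This would make $r_*^2\psi$ a prox mapping, hence nondecreasing, which is false. Within that system, therefore, no convex objective attains $r_*$.

**The Case of Bimodal Errors.** The smallest root of Eq. 2 can be the wrong one. Let $f=\frac12\mathcal N(-1,\sigma^2)+\frac12\mathcal N(1,\sigma^2)$, and recall that
$$r^2I_f(r)=1-r^{-2}\,\mathbf E\operatorname{Var}(\epsilon\mid\epsilon+rZ).$$
As $\sigma\to0$, this tends to $1$ at $r=\sqrt\sigma$ and stays away from $1$ at $r=1$. For small $\sigma$, its maximum $\kappa_1$ over $(0,1]$ is thus attained at some $r_1<1$ and not at $1$.

The function $\Phi_{\kappa_1}$ is nonincreasing on $(0,1]$, and $\Phi_{\kappa_1}(1)<\Phi_{\kappa_1}(r_1)$. For $\kappa$ slightly below $\kappa_1$, all minimizers of $\Phi_\kappa$ therefore exceed $r_1$, whereas the smallest root is below $r_1$. Whenever Theorem 1 applies to such a $\kappa$, no estimator attains the smallest root uniformly in $\beta_0$.

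## Derivations

A linear change of variables reduces everything to $\Sigma=\mathrm{Id}_p$.

We first bound the integral over $Y$ of the exponential of minus the minimized objective. We then show that the actual data exhaust this bound, to exponential order. Data for which the minimizer is misplaced contribute exponentially less to the integral, and so must be rare.

### The Objective and Its Envelopes

A *pair* $(g,s)$ consists of an everywhere positive density $g$ and a number $s>0$. For a given pair, write $\rho=\rho_{g,s}$, $\ell=-\log g_s$, $\psi=\ell'$, and $I=I_g(s)\le s^{-2}$.

Up to scaling and a constant, $z^2/2-s^2\ell(z)$ is the log-Laplace transform of a measure with support $\mathbb R$. It is therefore analytic, and its derivative $\mu(z)=z-s^2\psi(z)$ is an increasing diffeomorphism of $\mathbb R$. Conjugation gives
$$\rho(\mu(z))=\ell(z)-\tfrac12s^2\psi(z)^2,\qquad\rho'(\mu(z))=\psi(z).\tag{4}$$
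So $\rho$ is smooth. Since $\rho\ge\ell$, it is bounded below and tends to infinity at $\pm\infty$.

Call the intervals $[j,j+1)$, $j\in\mathbb Z$, *cells*. If $z\ge x$ and $v\in[x,x+2]$, then $(z-v)^2\le(z-x)^2+4$. The same holds on the left. Restricting the convolution in Eq. 1 to one cell gives
$$\rho(x)\le\frac2{s^2}+\log(\sqrt{2\pi}\,s)+\max_J\Big(-\log\int_Jg\Big),\tag{5}$$
where $J$ ranges over the two neighbors of the cell containing $x$.

We call a pair *dominated* if
$$\rho(x+w)\le B(x)+Cw^2\ \text{ for all }x,w,\qquad\mathbf E|B(\epsilon)|<\infty.\tag{6}$$
By Eq. 5 and Assumption A, every pair $(f,r)$ is dominated.

For $\chi>0$, define
$$M_\chi(z)=\min_x\Big\{\rho(x)+\frac{(z-x)^2}{2\chi}\Big\},\qquad N(\chi)=\int e^{-M_\chi},\qquad\pi_\chi=\frac{e^{-M_\chi}}{N(\chi)}.$$
By biconjugation, $M_{s^2}=\ell$.

**Lemma 1.** *For all $\chi>0$, $N(\chi)\le1+(\chi-s^2)I/2$. If $|\chi/s^2-1|\le\delta\le1/2$, then $\|\pi_\chi-g_s\|_1\le6\delta$.*

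*Proof.* Put $t=\chi-s^2$. Suppose first that $t>0$. By the semigroup property of Moreau envelopes,
$$e^{-M_\chi(z)}=\sup_\zeta g_s(\zeta)e^{-(z-\zeta)^2/2t}\le\frac12\int\Big|\partial_\zeta\big[g_s(\zeta)e^{-(z-\zeta)^2/2t}\big]\Big|\,d\zeta.$$
Integrating in $z$ gives $N(\chi)\le\sqrt{\pi/2}\,\mathbf E|\sqrt t\,\psi(\zeta)-Z|$, where $\zeta\sim g_s$ is independent of $Z$. The even function $x\mapsto\sqrt{\pi/2}\,\mathbf E|x-Z|$ equals $1$ at $0$ and has second derivative $e^{-x^2/2}\le1$. Hence $N(\chi)\le1+tI/2$.

Now suppose that $-s^2<t<0$. The map $\zeta\mapsto\zeta+t\psi(\zeta)$ is a convex combination of the identity and $\mu$, so it is an increasing diffeomorphism. Eq. 4 and the first-order condition give
$$M_\chi(\zeta+t\psi(\zeta))=\ell(\zeta)+t\psi(\zeta)^2/2.$$
Changing variables and integrating by parts,
$$N(\chi)=\int g_se^{-t\psi^2/2}(1+t\psi')=\int g_s\,k(\psi),\qquad k(x)=e^{-tx^2/2}+tx\int_0^xe^{-tv^2/2}dv.$$
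The boundary terms vanish because $|t|<s^2$ and, by Eq. 4, $s^2\psi^2/2\le\ell+C$. Since $k(0)=1$, $k'(0)=0$, and $k''(x)=te^{-tx^2/2}\le t$, we again get $N(\chi)\le1+tI/2$.

For the second claim, take $x=\mu(z)$ in the definition of $M_\chi$. This gives $M_\chi\le\ell+\delta s^2\psi^2$, so $\int(g_s-e^{-M_\chi})_+\le\delta$. Together with $N(\chi)\le1+\delta$, this yields $\|e^{-M_\chi}-g_s\|_1\le3\delta$. Normalizing at most doubles the distance. ∎

### An Inequality of Wald Type

For a continuous function $A$ on $\mathbb R^p$ and $\xi\sim\mathcal N(0,\mathrm{Id}_p)$, let
$$\mathcal W_\lambda(A)=\mathbf E\sup_be^{-A(b)+\sqrt\lambda\,\xi^\top b-\lambda\|b\|^2/2}=\Big(\frac\lambda{2\pi}\Big)^{p/2}\int\sup_be^{-A(b)-\lambda\|b-v\|^2/2}\,dv.$$
This is a version of the Wills functional (17). The second expression shows that translating $A$ does not change it.

We also build a goodness-of-fit test into the inequality, in the spirit of Schwartz (18). Write $\hat g$ for the characteristic function of $g$, and fix $\theta>0$ with $\hat f(\theta)\ne0$. For $y\in\mathbb R^m$, put
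$$T(y)=\frac1m\sum_{j=1}^me^{\mathrm i\theta y_j},\qquad\tau_g(t)=\hat g(\theta)e^{-\theta^2t/2},$$
$$\omega(y,R)=(1+R)^{-2}\Big(1+e^{am}\,\mathbf 1\big\{|T(y)-\tau_g(s^2+R^2)|>\gamma\big\}\Big).$$

**Lemma 2.** *For $\gamma,\kappa\in(0,1)$ there is $a=a(\gamma,\kappa)>0$ with the following property. Let $(g,s)$ be a pair with $s^2I\ge\kappa/2$, and let $X$ be an $m\times p$ standard Gaussian matrix. For all large $m$, uniformly in $p$, in $b_0\in\mathbb R^p$, and in continuous $A$,*
$$\mathbf E\int_{\mathbb R^m}\sup_b\Big\{e^{-A(b)-\sum_j\rho(y_j-X_j^\top b)}\,\omega\big(y-Xb_0,\|b-b_0\|\big)\Big\}dy\le Cm^2e^{-ms^2I/2}\,\mathcal W_{mI}(A).$$

In words, $m$ observations scored by $\rho$ can be replaced by one Gaussian observation of precision $mI$. The bound survives an exponential reward for failing the test.

*Proof.* Translating $b$ and $y$, we may take $b_0=0$. Put $\lambda=mI$ and
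$$G(z)=\sup_{x\in\mathbb R^m}\exp\Big\{-\sum_j\rho(x_j)-\sqrt\lambda\,\|z-x\|\Big\}.$$
Then $G(z)\ge e^{-\sum_j\rho(z_j)}$, and $\log G$ is $\sqrt\lambda$-Lipschitz.

*Step 1: Gaussian comparison.* We apply Gordon's inequality inside an exponential moment, a device due to Stojnic (19). Fix $y$, and note that
$$\log G(y-Xb)=\sup_x\min_{\|w\|=\sqrt\lambda}\Big\{w^\top(Xb+x-y)-\sum_j\rho(x_j)\Big\}.$$
Let $\xi_0\in\mathbb R$, $Z\in\mathbb R^m$, and $\xi\in\mathbb R^p$ be independent standard Gaussians, independent of $X$. Consider the processes
$$U=w^\top Xb+\sqrt\lambda\,\|b\|\xi_0,\qquad V=\|b\|\,w^\top Z+\sqrt\lambda\,\xi^\top b.$$
The covariance of $U$ minus that of $V$ is
$$(\lambda-w^\top w')(\|b\|\|b'\|-b^\top b')\ge0,$$
with equality when $b=b'$. Fact 1 applies, with outer index $(b,x)$ and inner index $w$. To pass from finite index sets, use nets of the sphere and then increasing finite subsets of a countable dense set of $(b,x)$. This is valid because $\omega$ is lower semicontinuous.

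With $F(b)=e^{-A(b)}\omega(y,\|b\|)$, we obtain
$$\mathbf E\sup_bF(b)G(y-Xb)e^{\sqrt\lambda\|b\|\xi_0-\lambda\|b\|^2/2}\le\mathbf E\sup_bF(b)G(y-\|b\|Z)e^{\sqrt\lambda\xi^\top b-\lambda\|b\|^2/2}.$$
On the left, move the expectation over $\xi_0$ inside the supremum. On the right, bound the supremum by a product of two independent suprema. This gives
$$\mathbf E\sup_bF(b)G(y-Xb)\le\mathcal W_\lambda(A)\ \mathbf E\sup_{R\ge0}\omega(y,R)G(y-RZ).\tag{7}$$

*Step 2: The measure $G(z)\,dz$.* Since $\sqrt\lambda\,t=\inf_{\chi>0}\{t^2/(2\chi)+\lambda\chi/2\}$ for $t\ge0$, and $M_\chi$ decreases in $\chi$,
$$G(z)=\sup_{\chi>0}e^{-\sum_jM_\chi(z_j)-\lambda\chi/2}\le\frac\lambda2\int_0^\infty e^{-\sum_jM_\chi(z_j)-\lambda\chi/2}\,d\chi.$$
Let $\nu(dz)=e^{ms^2I/2}G(z)\,dz$, and substitute $t=(\chi-s^2)I/2$. Lemma 1 gives
$$\nu\le m\int_{-s^2I/2}^\infty\big[(1+t)e^{-t}\big]^m\,\pi_\chi^{\otimes m}\,dt.$$
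In particular, $\nu$ has mass at most $Cm$.

We claim that, for some $a=a(\gamma,\kappa)>0$ and every $R\ge0$,
$$(\nu\otimes\mathbf P_Z)\big\{|T(z+RZ)-\tau_g(s^2+R^2)|>\gamma/2\big\}\le Cme^{-2am}.\tag{8}$$
Where $|\chi/s^2-1|>\gamma/24$, we have $|t|\ge\gamma\kappa/96$, so that part of the integral is exponentially small. Elsewhere, Lemma 1 puts the mean of $T(z+RZ)$ under $\pi_\chi^{\otimes m}\otimes\mathbf P_Z$ within $\gamma/4$ of $\tau_g(s^2+R^2)$. Hoeffding's inequality then bounds the probability by $4e^{-m\gamma^2/64}$. This proves Eq. 8.

*Step 3: The supremum over $R$.* Let $R_j=j/m$. For $R\in[R_j,R_{j+1}]$,
$$G(y-RZ)\le e^{\sqrt{I/m}\,\|Z\|}G(y-R_jZ),$$
and the first factor has a second moment bounded in $m$. For large $m$, failure of the test at $R$ with tolerance $\gamma$ implies failure at $R_j$ with tolerance $\gamma/2$.

Bound the last supremum in Eq. 7 by a sum over $j$, integrate over $y$, and substitute $z=y-R_jZ$. By Cauchy–Schwarz under $\nu\otimes\mathbf P_Z$ and Eq. 8, the $j$th term is at most $Cm(1+R_j)^{-2}e^{-ms^2I/2}$. Finally, $\sum_j(1+R_j)^{-2}\le2m$. ∎

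### Existence of the Minimizer

For a pair $(g,s)$, let $L(b)=\sum_{i\le n}\rho(Y_i-X_i^\top b)$. In terms of $d=\beta_0-b$, this is $\sum_i\rho(\epsilon_i+X_i^\top d)$.

**Lemma 3.** *For $n>p$, $L$ almost surely has a unique minimizer $\hat\beta_{g,s}$. If the pair is dominated, there is $R_0<\infty$ with $\mathbf P(\|\hat\beta_{g,s}-\beta_0\|\le R_0)\to1$.*

*Proof.* Where $X$ has rank $p$, minimizers exist and are locally bounded as functions of $(X,\epsilon)$. So $\min L$ is locally Lipschitz, and hence almost surely differentiable. At a point of differentiability, its gradients in $\epsilon$ and in $X$ are $\rho'(\epsilon+Xd)$ and $\rho'(\epsilon+Xd)d^\top$, for every minimizer $d$.

These gradients determine $d$ unless $\rho'(\epsilon+Xd)=0$. By Eq. 4 and analyticity, $\rho'$ has countably many zeros. The exceptional case thus puts $\epsilon$ in a countable union of translates of the range of $X$, which is a null set.

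Next, for a small $c>0$ and with probability tending to one, every unit vector $d$ has $|X_i^\top d|>c$ for at least $(1-\kappa)n/2$ indices. Indeed, on $\{\|X\|_{\rm op}\le3\sqrt n\}$, a union bound over sets of rows and a $c$-net of the sphere bounds the failure probability by $2^n(3/c)^p(Cc)^{(1+\kappa)n/2}$.

For a large constant $C'$, with probability tending to one, at most $(1-\kappa)n/4$ errors exceed $C'$ in absolute value. Then $\|d\|>R_0$ forces $(1-\kappa)n/4$ residuals to exceed $cR_0-C'$ in absolute value. Since $\rho$ is bounded below and tends to infinity, while $L(\beta_0)/n\to\mathbf E\rho(\epsilon)<\infty$, a large $R_0$ suffices. ∎

The error $\hat\beta_{g,s}-\beta_0$ is a function of $(X,\epsilon)$ alone. We may therefore draw $\beta_0$ from the prior $\mathcal N(0,\mathrm{Id}_p/(pu))$, with $u>0$, without changing its law.

### The Entropy of the Data

**Lemma 4.** *Under this prior,*
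$$\frac{h(Y\mid X)}n\to F(u)-\frac\kappa2(1+\log u),\qquad F(u)=\min_{r>0}\Big\{\Phi_\kappa(r)+\frac{\kappa ur^2}2\Big\}.$$
*If $r_1$ attains the minimum defining $F(u/2)$, the posterior mean has mean squared error at most $r_1^2+o(1)$.*

*Proof.* If $\epsilon$ is a bounded variable plus an independent Gaussian, the first claim is Fact 3 with the supremum evaluated. The restriction $r^2\le1/u$ can be dropped because the expression increases beyond that point.

In general, replace $\epsilon$ by $\epsilon+\sigma Z'-D$, where $Z'$ is an independent standard normal and $D=\lfloor\epsilon\rfloor\mathbf 1\{|\lfloor\epsilon\rfloor|>k\}$. Write $\mathcal I$ for mutual information. Adding the Gaussian term raises $h(Y\mid X)$ by
$$\mathcal I(Z';Y+\sigma Z'\mid X)\le n\,(h_\sigma-h(\epsilon)).$$
Subtracting the discrete term changes it by at most $n$ times the entropy of $D$. The same bounds, without the factor $n$, apply to $h_r$ uniformly in $r$.

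The entropy of $D$ tends to $0$ as $k\to\infty$. Also,
$$h(\epsilon)\le h_\sigma\le-\mathbf E\log f(\epsilon+\sigma Z')\to h(\epsilon)\quad\text{as }\sigma\to0.$$
Here $f(\epsilon+\sigma Z')\to f(\epsilon)$ in probability, by continuity of translation in $L^1$, and Assumption A supplies domination. This proves the first claim.

Let $e(u)$ be the Bayes mean squared error. Start from the prior with parameter $u/2$, and also observe $S_t=\sqrt{pt}\,\beta_0+\xi$. Given $S_t$, the problem is a translate of the one with parameter $u/2+t$. Hence $e$ is nonincreasing. Fact 2 and the chain rule give
$$\frac{pu}4e(u)\le\frac p2\int_{u/2}^ue(v)\,dv=\mathcal I(\beta_0;S_{u/2}\mid X,Y)=n\big[F(u)-F(u/2)\big]+o(n).$$
Finally, $F(u)-F(u/2)\le\kappa ur_1^2/4$. ∎

### Achieving the Bound

For a dominated pair, define the *deficit*
$$\Delta(g,s)=\limsup_n\frac{\mathbf E\min L}n-\frac{s^2I}2+\frac\kappa2\log\frac I\kappa+\kappa-\min\Phi_\kappa.$$
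Let $r$ be any minimizer of $\Phi_\kappa$. We say that pairs $(g_k,s_k)$ *approximate* $(f,r)$ if $g_k\to f$ in $L^1$, $s_k\to r$, and Eq. 6 holds with the same $B$ and $C$ for all $k$. The constant sequence is one example.

**Lemma 5.** *For approximating pairs, $s_k^2I_{g_k}(s_k)\to\kappa$ and $\limsup_k\Delta(g_k,s_k)\le0$. In particular, $\Delta(f,r)\le0$.*

*Proof.* The smoothed densities and their derivatives converge pointwise. With $\phi_s$ the $\mathcal N(0,s^2)$ density,
$$(g_s')^2/g_s\le g\star\big[(\phi_s')^2/\phi_s\big].$$
Along the sequence, the right side converges pointwise and has integral $s_k^{-2}\to r^{-2}$. Generalized dominated convergence gives $I_{g_k}(s_k)\to I_f(r)=\kappa/r^2$.

The convex functions conjugated in Eq. 1 also converge pointwise, and the derivative of their limit maps onto $\mathbb R$. Hence $\rho_{g_k,s_k}\to\rho_{f,r}$ pointwise.

We now construct a point where the objective is small. We use a message passing iteration started at its stationary variance, as in refs. 7, 13, and 20. Take a smooth, compactly supported $q$ with $\mathbf Eq(\epsilon+rZ)^2=\kappa r^2$, and run the iteration of Fact 4. The residual vector at $d^t$ is $\epsilon+z^t-q(\epsilon+z^{t-1})$.

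Fact 4 and Eq. 6 identify the limit in probability of the average loss at $d^t$. Also, $\min L\le L(\beta_0)$, and $L(\beta_0)/n$ is uniformly integrable. Therefore
$$\limsup_n\frac{\mathbf E\min L}n\le\mathbf E\,\rho_{g_k,s_k}\big(\epsilon+rZ_2-q(\epsilon+rZ_1)\big),\tag{9}$$
where $Z_1,Z_2$ have correlation $c_t$.

Let $k\to\infty$. Then, with $t$ fixed, let $q\to r^2\psi$ in $L^2(f_r)$, where $\psi=-(\log f_r)'$. Eq. 2 shows that this limit has the required normalization. Eq. 6 justifies both passages to the limit, and $c_t$ is continuous in $q$.

For $q=r^2\psi$, Hermite expansion in $Z$ writes the correlation recursion as
$$c_{t+1}=\sum_{j\ge0}\alpha_jc_t^j,\qquad\alpha_j\ge0,\quad\sum_j\alpha_j=1,\quad\sum_jj\alpha_j=\frac{r^4\,\mathbf E\psi'(\epsilon+rZ)^2}\kappa.$$
Because $r$ minimizes $\Phi_\kappa$, the derivative of $r^2I_f(r)$ is nonnegative there. By Fact 2, this says exactly that $\sum_jj\alpha_j\le1$.

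Moreover, $\alpha_1<1$. Otherwise $\psi$ would be a nonzero affine function vanishing at almost every value of $\epsilon$. Convexity now gives $\sum_j\alpha_jc^j>c$ on $[0,1)$, so $c_t\uparrow1$.

As $t\to\infty$, the bound obtained from Eq. 9 therefore tends, by Eq. 4, to
$$\mathbf E\rho_{f,r}\big(\mu(\epsilon+rZ)\big)=h_r-\kappa/2.$$
Consequently,
$$\limsup_k\Delta(g_k,s_k)\le\Big(h_r-\frac\kappa2\Big)-\frac\kappa2-\kappa\log r+\kappa-\Phi_\kappa(r)=0.\qquad∎$$

### Locating the Global Minimizer

**Proposition 1.** *Let $(g,s)$ be dominated, with $s^2I\ge\kappa/2$. Let $\gamma\in(0,1)$ and $m/n\to\eta\in(0,1)$. Draw $\beta_0$ from the prior with parameter $u$. Let $\tilde\beta$ be any estimator based on the first $n-m$ observations, with $\|\tilde\beta\|=O_P(1)$. Then*
$$\limsup_n\mathbf P\Big(\big|\tau_f(\|\tilde\beta-\beta_0\|^2)-\tau_g(s^2+\|\tilde\beta-\hat\beta_{g,s}\|^2)\big|>2\gamma\Big)\le\frac{\Delta(g,s)+Cu}{a\eta}.$$
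*Here $a=a(\gamma,\kappa)$ is from Lemma 2, and $C$ depends on neither $u$ nor $\tilde\beta$.*

*Proof.* We may replace $\tilde\beta$ by $0$ when $\|\tilde\beta\|>n$. Let $e\in\mathbb R^m$ be its residual vector on the last $m$ observations, and define
$$Q(X,Y)=\sup_b\ e^{-pu\|b\|^2/2-L(b)}\,(1+\|b\|)^{-2}\,\omega\big(e,\|b-\tilde\beta\|\big).$$

Apply Lemma 2 to the last $m$ observations, with the others fixed and $b_0=\tilde\beta$. The resulting bound no longer involves $\tilde\beta$. Condition on the Gaussian vector in $\mathcal W_{mI}$ and apply the lemma to the first $n-m$ observations, with $b_0=0$, using only $\omega(\cdot,R)\ge(1+R)^{-2}$. The two Gaussian linear terms add, and we get
$$\mathbf E\int Q(X,y)\,dy\le Cn^4e^{-ns^2I/2}\,\mathcal W_{nI}\Big(\frac{pu}2\|\cdot\|^2\Big)=Cn^4e^{-ns^2I/2}\Big(1+\frac{nI}{pu}\Big)^{p/2}.$$

By Jensen's inequality, $\mathbf E\log Q\le\log\mathbf E\int Q\,dy-h(Y\mid X)$. Lemma 4 and $F(u)\ge\min\Phi_\kappa$ then give
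$$\frac{\mathbf E\log Q}n\le-\frac{s^2I}2+\frac\kappa2\log\Big(u+\frac I\kappa\Big)+\frac\kappa2-\min\Phi_\kappa+o(1).\tag{10}$$

For a lower bound, evaluate the supremum at $b=\hat\beta_{g,s}$ when $\|\hat\beta_{g,s}-\beta_0\|\le R_0$, and at $b=\beta_0$ otherwise. By Lemma 3 and uniform integrability, $\mathbf EL(b)\le\mathbf E\min L+o(n)$. Since $b-\beta_0$ is independent of $\beta_0$, we have $\mathbf E\|b\|^2\le u^{-1}+R_0^2$. The polynomial weights cost only $O(\log n)$.

Let $\mathcal B$ be the event that $|T(e)-\tau_g(s^2+\|\tilde\beta-\hat\beta_{g,s}\|^2)|>\gamma$. Then
$$\frac{\mathbf E\log Q}n\ge-\frac{\mathbf E\min L}n-\frac\kappa2(1+uR_0^2)+a\eta\,\mathbf P(\mathcal B)-o(1).\tag{11}$$
Comparing Eqs. 10 and 11 gives $a\eta\limsup\mathbf P(\mathcal B)\le\Delta(g,s)+Cu$.

Finally, condition on $\beta_0$ and the first $n-m$ observations. The entries of $e$ are then i.i.d. copies of $\epsilon+\|\tilde\beta-\beta_0\|Z$. So $T(e)=\tau_f(\|\tilde\beta-\beta_0\|^2)+o_P(1)$. ∎

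**Proposition 2.** *Suppose that $r_*$ is the unique minimizer of $\Phi_\kappa$, and let $(g_k,s_k)$ approximate $(f,r_*)$. For every $\delta_0>0$,*
$$\lim_k\limsup_n\mathbf P\big(\big|\|\hat\beta_{g_k,s_k}-\beta_0\|-r_*\big|>\delta_0\big)=0.$$

*Proof.* Fix $\delta\in(0,1)$, and let $\tilde\beta$ be the posterior mean given the first $n-m$ observations. Their dimension ratio tends to $\kappa'=\kappa/(1-\eta)$.

As $(\eta,u)\to0$, the minimizers of $\Phi_{\kappa'}(r)+\kappa'ur^2/4$ remain in a compact subset of $(0,\infty)$. By uniqueness they tend to $r_*$. By Lemma 4, we can therefore fix $\eta$ so that, for all small $u$,
$$\limsup_n\mathbf E\|\tilde\beta-\beta_0\|^2\le r_*^2+\delta.$$

Next choose $\gamma$ so small that, for $x,y\ge0$,
$$|\tau_f(x)-\tau_f(r_*^2+y)|\le3\gamma\quad\Longrightarrow\quad x\ge r_*^2+\min(y,1)-\delta.$$
For all large $k$, Lemma 5 shows that Proposition 1 applies with $\Delta(g_k,s_k)\le a\eta\delta/2$. For large $k$ we also have $\sup_{y\ge0}|\tau_{g_k}(s_k^2+y)-\tau_f(r_*^2+y)|\le\gamma$.

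Fix such a $k$, and take $u$ small. With probability at least $1-\delta-o(1)$,
$$D:=\|\tilde\beta-\beta_0\|^2-r_*^2+\delta\ \ge\ \min\big(\|\tilde\beta-\hat\beta_{g_k,s_k}\|^2,1\big).$$
We always have $D\ge-r_*^2$, and $\mathbf ED\le2\delta+o(1)$. So the expectation of $D$ over this event is at most $(2+r_*^2)\delta+o(1)$. By Markov's inequality, with probability $1-O(\sqrt\delta)-o(1)$,
$$\|\tilde\beta-\hat\beta_{g_k,s_k}\|^2\le\sqrt\delta,\qquad\big|\|\tilde\beta-\beta_0\|^2-r_*^2\big|\le\sqrt\delta.$$
The law of $\hat\beta_{g_k,s_k}-\beta_0$ does not depend on $u$, and $\delta$ is arbitrary. ∎

### Proof of Theorem 1

Uniqueness is Lemma 3. Proposition 2, applied to the constant sequence, gives $\|\hat\beta-\beta_0\|\to r_*$. By uniqueness and the rotation invariance of $X$, the law of $\hat\beta-\beta_0$ is rotation invariant. The normal limit follows, and (i) is proved.

For (ii) and (iii), append $m$ new observations, with $m/(n+m)\to\eta$. The enlarged sample has dimension ratio $\kappa'=(1-\eta)\kappa$. Let $r'$ be any minimizer of $\Phi_{\kappa'}$, so that $r'\to r_*$ as $\eta\to0$. Let $\hat\beta'$ be the M-estimator for $(f,r')$ on the enlarged sample.

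By Lemma 5 and Proposition 1, every estimator $\tilde\beta$ based on the original sample, with $\|\tilde\beta\|=O_P(1)$, satisfies
$$\limsup_n\mathbf P\Big(\big|\tau_f(\|\tilde\beta-\beta_0\|^2)-\tau_f(r'^2+\|\tilde\beta-\hat\beta'\|^2)\big|>2\gamma\Big)\le C_{\gamma,\eta}\,u.\tag{12}$$

For (ii), project $\tilde\beta$ on the ball of radius $2/\sqrt u$. With probability tending to one, this does not increase its error. Choose $\eta$ with $r'>r_*-\delta/2$, and then choose $\gamma$ small. By Eq. 12, the prior average of $\mathbf P(\|\tilde\beta-\beta_0\|\le r_*-\delta)$ is at most $C_{\gamma,\eta}u+o(1)$. Letting $u\to0$ proves (ii).

For (iii), equivariance makes the probability in Eq. 12 independent of $u$, so it tends to zero. All the errors are bounded in probability and $\tau_f$ is one-to-one. Hence
$$\|\tilde\beta-\beta_0\|^2=r'^2+\|\tilde\beta-\hat\beta'\|^2+o_P(1).$$
Taking $\tilde\beta=\hat\beta$ and using (i) shows that $\|\hat\beta-\hat\beta'\|^2\to r_*^2-r'^2$ in probability. Letting $\eta\to0$ proves (iii). ∎

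### Proof of Theorem 2

Consider densities $g$ proportional to $S(x)+\delta/(1+x^2)$. Here $\delta>0$ is rational, and $S\ge0$ is a compactly supported step function with rational values and breakpoints. Enumerate the pairs $(g,s)$ with $s$ rational, and put $J=\lfloor\sqrt n\rfloor$.

1. Compute the M-estimators for the first $J$ pairs, using the first $n-2J$ observations.
2. For each of them, compute its residuals $e_1,\dots,e_{2J}$ on the remaining observations.
3. Let $\check\beta$ be the first candidate that maximizes $J^{-1}\sum_{j\le J}\exp\{-(e_{2j}-e_{2j-1})^2\}$.

This estimator is equivariant and uses neither $f$ nor $\Sigma$.

The list contains a sequence approximating $(f,r_*)$. Take rational $s_k\to r_*$ and $\delta_k=1/k$. Take $S_k\to f$ in $L^1$, with at least half the mass of $f$ on each cell inside $[-k,k]$. On a cell outside $[-k,k]$ that neighbors the cell of $x$, the Cauchy term has mass at least $c(2+|x|)^{-3}$. So Eq. 5 gives, uniformly in $k$,
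$$\rho_{g_k,s_k}(x)\le C+\sup_{|w|\le2}\{-\log f(x+w)\}+3\log(2+|x|).$$
Assumption A and the logarithmic moment now yield Eq. 6, uniformly in $k$. By Proposition 2, the smallest error among the $J$ candidates is at most $r_*+o_P(1)$.

For a candidate with error $R$, the criterion in step 3 has conditional mean
$$\frac1{\sqrt{4\pi}}\int|\hat f(t)|^2e^{-t^2(R^2+1/4)}\,dt.$$
This is continuous and strictly decreasing in $R$. By Hoeffding's inequality and a union bound, all $J$ criteria are uniformly within $o_P(1)$ of their means. Thus $\|\check\beta-\beta_0\|\le r_*+o_P(1)$, and Theorem 1(iii) completes the proof. ∎

## Appendix: Reminders

**Fact 1 (Gordon's inequality, ref. 21).** Let $U_{ij}$ and $V_{ij}$ be finite centered Gaussian arrays. Suppose that $\mathbf EU_{ij}U_{kl}\ge\mathbf EV_{ij}V_{kl}$, with equality when $i=k$. Then, for any constants $c_{ij}$, the variable $\max_i\min_j(U_{ij}+c_{ij})$ is stochastically smaller than $\max_i\min_j(V_{ij}+c_{ij})$.

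**Fact 2 (Gaussian smoothing, refs. 22–24).** Suppose that $\lfloor\epsilon\rfloor$ has finite entropy. For $r>0$ and $\psi=-(\log f_r)'$,
$$\frac{dh_r}{dr}=rI_f(r),\qquad\frac{dI_f(r)}{dr}=-2r\,\mathbf E\psi'(\epsilon+rZ)^2.$$
For a square-integrable vector $\beta$ and an independent standard Gaussian $\xi$, the derivative in $t$ of $\mathcal I(\beta;\sqrt t\,\beta+\xi)$ is half the minimum mean squared error for estimating $\beta$ from $\sqrt t\,\beta+\xi$.

**Fact 3 (Mutual information, a special case of ref. 11).** Let $X$ be standard Gaussian, $p/n\to\kappa$, and $\beta_0\sim\mathcal N(0,\mathrm{Id}_p/(pu))$. Suppose that $\epsilon$ is a bounded variable plus an independent nondegenerate Gaussian. Then
$$\frac{\mathcal I(\beta_0;Y\mid X)}p\to\inf_{0<r^2\le1/u}\ \sup_{\lambda\ge0}\Big\{\frac12\log\Big(1+\frac\lambda u\Big)-\frac{\lambda r^2}2+\frac{h_r-h(\epsilon)}\kappa\Big\}.$$

**Fact 4 (State evolution, ref. 25, applied conditionally on the errors and the starting point).** Let $X$ be standard Gaussian and $p/n\to\kappa$. Let $q$ be smooth and compactly supported, with $\mathbf Eq(\epsilon+rZ)^2=\kappa r^2$. Start from an independent $d^0\sim\mathcal N(0,r^2\mathrm{Id}_p/p)$ and $z^0=Xd^0$. With $q$ acting coordinatewise, set
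$$d^{t+1}=\frac{\mathbf Eq'(\epsilon+rZ)}\kappa\,d^t-\frac1pX^\top q(\epsilon+z^t),\qquad z^{t+1}=Xd^{t+1}+q(\epsilon+z^t).$$
For fixed $t\ge1$, the empirical law of $(\epsilon_i,z_i^{t-1},z_i^t)$ converges weakly, in probability, to the law of $(\epsilon,rZ_1,rZ_2)$. Also, $\|z^t\|^2/n\to r^2$ in probability. Here $Z_1,Z_2$ are jointly standard normal, independent of $\epsilon$, with correlation $c_t$, where
$$c_1=0,\qquad c_{t+1}=\frac{\mathbf E\big[q(\epsilon+rZ_1)\,q(\epsilon+rZ_2)\big]}{\kappa r^2}.$$
No moment of $\epsilon$ is needed, because the maps $z\mapsto q(\epsilon+z)$ are uniformly Lipschitz with bounded coordinates.

---

1. Fisher RA (1922) On the mathematical foundations of theoretical statistics. *Philos Trans R Soc Lond A* 222:309–368.
2. Wald A (1949) Note on the consistency of the maximum likelihood estimate. *Ann Math Stat* 20:595–601.
3. Hájek J (1970) A characterization of limiting distributions of regular estimates. *Z Wahrsch Verw Gebiete* 14:323–330.
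4. Bickel PJ (1982) On adaptive estimation. *Ann Stat* 10:647–671.
5. El Karoui N, Bean D, Bickel PJ, Lim C, Yu B (2013) On robust regression with high-dimensional predictors. *Proc Natl Acad Sci USA* 110:14557–14562.
6. Bean D, Bickel PJ, El Karoui N, Yu B (2013) Optimal M-estimation in high-dimensional regression. *Proc Natl Acad Sci USA* 110:14563–14568.
7. Donoho D, Montanari A (2016) High dimensional robust M-estimation: Asymptotic variance via approximate message passing. *Probab Theory Relat Fields* 166:935–969.
8. El Karoui N (2018) On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab Theory Relat Fields* 170:95–175.
9. Thrampoulidis C, Abbasi E, Hassibi B (2018) Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans Inf Theory* 64:5592–5628.
10. Advani M, Ganguli S (2016) An equivalence between high dimensional Bayes optimal inference and M-estimation. *Adv Neural Inf Process Syst* 29.
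11. Barbier J, Krzakala F, Macris N, Miolane L, Zdeborová L (2019) Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc Natl Acad Sci USA* 116:5451–5460.
12. Adomaityte U, Defilippis L, Loureiro B, Sicuro G (2023) High-dimensional robust regression under heavy-tailed data: Asymptotics and universality. arXiv:2309.16476.
13. Vilucchio M, Dandi Y, Gerbelot C, Krzakala F (2025) Asymptotics of non-convex generalized linear models in high-dimensions: A proof of the replica formula. arXiv:2502.20003.
14. Fan Z, Mei S, Montanari A (2021) TAP free energy, spin glasses and variational inference. *Ann Probab* 49:1–45.
15. Celentano M, Fan Z, Lin L, Mei S (2023) Mean-field variational inference with the TAP free energy: Geometric and statistical properties in linear models. arXiv:2311.08442.
16. Celentano M, Montanari A, Wu Y (2020) The estimation error of general first order methods. arXiv:2002.12903.
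17. Vitale RA (1996) The Wills functional and Gaussian processes. *Ann Probab* 24:2172–2178.
18. Schwartz L (1965) On Bayes procedures. *Z Wahrsch Verw Gebiete* 4:10–26.
19. Stojnic M (2013) Negative spherical perceptron. arXiv:1306.3980.
20. Bolthausen E (2014) An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun Math Phys* 325:333–366.
21. Gordon Y (1985) Some inequalities for Gaussian processes and applications. *Isr J Math* 50:265–289.
22. Guo D, Shamai S, Verdú S (2005) Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans Inf Theory* 51:1261–1282.
23. Guo D, Wu Y, Shamai S, Verdú S (2011) Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Trans Inf Theory* 57:2371–2385.
24. Wu Y, Verdú S (2012) Functional properties of minimum mean-square error and mutual information. *IEEE Trans Inf Theory* 58:1289–1301.
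25. Berthier R, Montanari A, Nguyen P-M (2020) State evolution for approximate message passing with non-separable functions. *Inf Inference* 9:33–79.
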